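\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\cb}{\overline{\mathbf{c}}}
\newcommand{\Gy}{G_{\mathbf{y}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Short Proof and a Correction of the Recovery Theorem for Generalized Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted least squares is a standard way to compute sparse solutions of linear inverse problems. Raj, O'Dowd, Huber, and Mhaskar recently extended it to subadditive regularizers. Their main theorem asserts that the resulting algorithm, G-IRLS, converges and obeys four recovery guarantees under a weak null space property. This paper gives a short, self-contained analysis of G-IRLS and corrects that theorem. We prove the convergence claim in full. The four guarantees are false as stated, since a single example with the $\ell_1$ norm violates all of them. We prove the first three for the unchanged algorithm with a corrected tolerance. We also prove the last three with their original tolerance and constants, once the smoothing parameter is normalized. The key step is a scalar inequality showing that the limit nearly minimizes the regularizer, whatever the sensing matrix.
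\end{abstract}

\section{Introduction}
Tomography, radar imaging, and many other measurement processes require the estimation of a vector $\vec c\in\mathbb R^n$ from data
\begin{equation}
\vec y=A\vec c,
\end{equation}
where $A\in\mathbb R^{m\times n}$ and $m<n$. Compressive sensing resolves the ambiguity by preferring sparse solutions. One way to compute them is iteratively reweighted least squares (IRLS), which Daubechies, DeVore, Fornasier, and G\"unt\"urk analyzed under the $\ell_1$ null space property \cite{DDFG}. Aravkin, Burke, and He later simplified parts of that analysis, exhibited failures at the critical sparsity level, and proposed a new smoothing rule \cite{ABH}. Sparsity measures beyond the $\ell_p$ family were studied by Gribonval and Nielsen \cite{GN}.

Motivated by compound Gaussian priors, Raj, O'Dowd, Huber, and Mhaskar \cite{ROHM} introduced a generalized algorithm, G-IRLS, for separable subadditive regularizers $R$. Their main result \cite[Theorem~5.1]{ROHM} says that G-IRLS converges, and makes four further claims in terms of a tolerance $\epsilon$ computed by the algorithm. The limit is claimed to be sparse in a generalized sense, to nearly minimize $R$, and to satisfy an error bound. Finally, $\epsilon$ is claimed to be small if a sufficiently sparse solution exists.

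That theorem cannot be proved at its stated strength, because each of the four further claims is false. This paper gives a counterexample, together with a short proof of the following.
\begin{enumerate}
\item G-IRLS converges under the original hypotheses, and the null space property is not needed for this.
\item For the unchanged algorithm, the first three claims hold with a corrected tolerance. The limit minimizes $R$ up to $R(\epsilon,\dots,\epsilon)$, which is sharp up to an absolute constant.
\item If the smoothing parameter is normalized in the manner of \cite{DDFG}, and the convexity hypothesis is imposed at that smoothing level, the last three claims hold as stated.
\end{enumerate}

The argument in \cite{ROHM} tries to show first that the limit is sparse, and deduces near minimality from this. We prove near minimality directly, by Lemma~\ref{lem:key}, which we have not seen elsewhere. The other ingredients are known ideas, proved here in full. Concavity in the squared variable comes from half-quadratic minimization \cite{GR,CBAB} and is used for IRLS in \cite{ABH}. Our way of passing to the limit in the descent inequality is that of Razaviyayn, Hong, and Luo \cite[Theorem~1]{RHL}. Lemma~\ref{lem:nsp} adapts \cite[Lemma~4.2]{DDFG} and its counterparts \cite[Proposition~5.1, Lemma~5.1]{ROHM}.

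We write $[n]=\{1,\dots,n\}$ and $\vec 1=(1,\dots,1)$. For $S\subseteq[n]$, the complement of $S$ is $S^c$, and $\vec x_S$ agrees with $\vec x$ on $S$ and vanishes elsewhere. Superscripts $k$ count iterations.

Section~\ref{sec:background} fixes the class of regularizers, and Section~\ref{sec:nsp} treats the weak null space property. Section~\ref{sec:girls} describes G-IRLS and proves the corrected theorem. Section~\ref{sec:examples} shows why the corrections are needed, and Section~\ref{sec:discussion} closes with some questions.

\section{Background}\label{sec:background}
Let $A$ have rank $m$, and put $\Gy=\{\vec c\in\mathbb R^n:A\vec c=\vec y\}$. Our assumptions on $R(\vec c)=\sum_jR_j(c_j)$ are those of \cite[Section~V]{ROHM}. Each $R_j:\mathbb R\to\mathbb R$ is continuous, even, and subadditive, with $R_j(0)=0$. It is differentiable and injective on $(0,\infty)$, and there is a function $f_j$ with
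\begin{equation}\label{eq:f}
f_j'\big(R_j(s)/s^2\big)=-s^2,\qquad s>0.
\end{equation}
For $u>0$, $\theta>0$, and $t\in\mathbb R$, define
\begin{equation}
\begin{aligned}
\omega_j(u)&=R_j(\sqrt u)/u,\\
F_j(u)&=u\,\omega_j(u)+f_j(\omega_j(u)),\\
h_{j,\theta}(t)&=\tfrac12F_j(t^2+\theta^2).
\end{aligned}
\end{equation}
The $h_{j,\theta}$ are the functions of the same name in \cite{ROHM}. For $R_j(t)=|t|$ and $f_j(w)=1/w$, we get $h_{j,\theta}(t)=\sqrt{t^2+\theta^2}$.

\begin{lemma}\label{lem:basic}
On $(0,\infty)$, $R_j$ is positive and increasing, $F_j'=\omega_j$ is positive and decreasing, and $F_j(u)\to\infty$ as $u\to\infty$. In particular, $F_j$ is concave and
\begin{equation}\label{eq:hprime}
h_{j,\theta}'(t)=t\,\omega_j(t^2+\theta^2).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:f} reads $f_j'(\omega_j(u))=-u$. Hence $\omega_j$ is injective, and the chain rule gives $F_j'=\omega_j$. Being continuous and injective, $R_j$ and $\omega_j$ are strictly monotone on $(0,\infty)$. Subadditivity fixes the directions, since it gives $2R_j(t)\ge R_j(0)=0$ and $\omega_j(4u)\le\omega_j(u)/2$. Finally, $F_j'(u)\ge R_j(1)/u$ for $u\ge1$.
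\end{IEEEproof}

\section{Generalized sparsity under the weak null space property}\label{sec:nsp}
We recall the notions of \cite{ROHM}. Fix an integer $1\le K<n$ and numbers $0\le\gamma<1$ and $\delta\ge0$. Below, $\kappa\ge0$ is an integer and $\tau\ge0$ is real.

\begin{definition}
The $\kappa$-\emph{tail} of $\vec x$ is $T_\kappa(\vec x)=\min_{|S|\le\kappa}R(\vec x_{S^c})$. The set of $(\kappa,R,\tau)$-\emph{sparse} vectors is $\Sigma_{\kappa,R,\tau}=\{\vec x:T_\kappa(\vec x)\le\tau\}$, and
\[
\sigma_{\kappa,R,\tau}(\vec x)=\inf\{R(\vec x-\vec x'):\vec x'\in\Sigma_{\kappa,R,\tau}\}.
\]
\end{definition}

\begin{definition}
The pair $(\Gy,R)$ has the $(K,\gamma,\delta)$-\emph{weak null space property} if $R(\vec v_S)\le\gamma R(\vec v_{S^c})+\delta$ whenever $\vec v\in\ker A$ and $|S|\le K$.
\end{definition}

\begin{definition}
The set $\mathcal M(R,\tau,\Gy)$ of $\tau$-\emph{near minimizers} consists of those $\vec z\in\Gy$ with $R(\vec z)\le R(\vec x)+\tau$ for all $\vec x\in\Gy$.
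\end{definition}

One lemma contains all that we need about these notions.

\begin{lemma}\label{lem:nsp}
Assume the $(K,\gamma,\delta)$-weak null space property. Let $\vec x,\vec z\in\Gy$, $\kappa\le K$, and $D=R(\vec z)-R(\vec x)$. Then
\begin{align}
T_\kappa(\vec x)&\le\sigma_{\kappa,R,\tau}(\vec x)+\tau,\label{eq:sigma}\\
(1-\gamma)T_\kappa(\vec z)&\le(1+\gamma)T_\kappa(\vec x)+D+\delta,\label{eq:tail}\\
(1-\gamma)R(\vec x-\vec z)&\le(1+\gamma)\big(2T_\kappa(\vec x)+D\big)+2\delta.\label{eq:dist}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $|S|\le\kappa$ and $R(\vec x'_{S^c})\le\tau$, then $R(\vec x_{S^c})\le R(\vec x-\vec x')+\tau$. The infimum over $\vec x'$ gives \eqref{eq:sigma}.

Now let $S$ attain $T_\kappa(\vec x)$, and put $a=R(\vec x_{S^c})$, $b=R(\vec z_{S^c})$, and $\vec v=\vec x-\vec z$. Then $R(\vec v_{S^c})\le a+b$, so
\[
b-a-D=R(\vec x_S)-R(\vec z_S)\le R(\vec v_S)\le\gamma(a+b)+\delta.
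\]
This gives \eqref{eq:tail}, as $T_\kappa(\vec z)\le b$. It also gives $(1-\gamma)(a+b)\le2a+D+\delta$ and $R(\vec v)\le(1+\gamma)(a+b)+\delta$, which combine to \eqref{eq:dist}.
\end{IEEEproof}

\section{Convergence and recovery for G-IRLS}\label{sec:girls}
Algorithm~\ref{alg} is G-IRLS, written with separate names for the tolerance $\epsilon_k$ and the smoothing parameter $\theta_k$. As in the theorem of \cite{ROHM}, the iteration runs indefinitely, and $\epsilon=\lim_k\epsilon_k$ is assumed to be positive.

\begin{algorithm}
\caption{G-IRLS with a choice of smoothing rule}\label{alg}
\begin{algorithmic}
\State $\vec w^0\gets\vec 1$, \ $\epsilon_0\gets n$
\For{$k=1,2,\dots$}
\State $\vec c^{k}\gets\operatorname{argmin}_{\vec c\in\Gy}\sum_jw_j^{k-1}c_j^2$
\State $r_k\gets$ the $(K+1)$st largest of the numbers $R_j(c_j^k)$
\State $\epsilon_k\gets\min\{\epsilon_{k-1},r_k\}$
\State choose $\theta_k$ by the smoothing rule
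\State $w_j^k\gets\omega_j\big((c_j^k)^2+\theta_k^2\big)$ for $j\in[n]$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{original rule} is $\theta_k=\epsilon_{k-1}$ or $\theta_k=\epsilon_k$. Both indexings occur in \cite{ROHM}, and everything below applies to either. The \emph{normalized rule} is
\begin{equation}\label{eq:normalized}
\theta_k=\max\{s\in[0,1]:R(s\vec 1)\le\epsilon_k\}.
\end{equation}
For the $\ell_1$ norm this is $\theta_k=\epsilon_k/n$, which gives exactly the algorithm of \cite{DDFG}. Under both rules, $\theta_k$ is nonincreasing with a limit $\theta>0$. For \eqref{eq:normalized}, positivity follows from $\epsilon>0$ and the continuity of $R$ at $\vec 0$.

Consider the following statements about a limit $\cb$ of the iterates.
\begin{description}
\item[(C1)] $\cb\in\Sigma_{K,R,\tau}$.
\item[(C2)] $\cb\in\mathcal M(R,2\tau+\delta,\Gy)$.
\item[(C3)] For all $\kappa\le K$ and $\vec x\in\Gy$,
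\[
R(\vec x-\cb)\le2\frac{1+\gamma}{1-\gamma}\big(\sigma_{\kappa,R,\tau}(\vec x)+2\tau+\delta\big).
\]
\item[(C4)] If $\Gy$ meets $\Sigma_{\kappa,R,\epsilon}$ and $0<\kappa<K-\frac{4+6\gamma}{1-\gamma}$, then
\[
\epsilon\le\frac{2(1+\gamma)\delta}{(1-\gamma)(K-\kappa)-4-6\gamma}.
\]
\end{description}
Theorem~5.1 of \cite{ROHM} assumes the original rule and the weak null space property. Its first part asserts convergence and (C1)--(C3) with $\tau=\epsilon$, provided that every $h_{j,\epsilon}$ is strictly convex. Its second part asserts (C4).

Our one preparatory result says that $h_{j,\theta}'$ is a subgradient of $R_j$ up to an error $R_j(\theta)$, although $R_j$ need not be convex.

\begin{lemma}\label{lem:key}
If $h=h_{j,\theta}$ is convex, then for all $t,x\in\mathbb R$,
\begin{equation}\label{eq:key}
R_j(t)-R_j(x)\le R_j(\theta)+h'(t)(t-x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
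Put $u=t^2+\theta^2$. By Lemma~\ref{lem:basic},
\[
t\,h'(t)=R_j(\sqrt u)-\theta^2\omega_j(u)\ge R_j(t)-R_j(\theta).
\]
It remains to show that $x\,h'(t)\le R_j(x)$. This is trivial for $x=0$. Since $h'$ is odd and $R_j$ is even, we may take $x>0$. Choose a positive integer $N$ with $Nx\ge t$. Convexity of $h$, monotonicity of $\omega_j$, and subadditivity give, in turn,
\begin{equation}\label{eq:slope}
h'(t)\le h'(Nx)\le\frac{R_j(Nx)}{Nx}\le\frac{R_j(x)}{x},
\end{equation}
as required.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with any nonincreasing sequence $\theta_k\to\theta>0$. Suppose that every $h_{j,\theta}$ is strictly convex, and put $\eta=R(\theta\vec 1)$.
\begin{enumerate}
\item The iterates converge to a vector $\cb\in\mathcal M(R,\eta,\Gy)$.
\end{enumerate}
Assume also the $(K,\gamma,\delta)$-weak null space property, and put $\tau_0=\min\{\eta,T_K(\cb)\}$.
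\begin{enumerate}
\setcounter{enumi}{1}
\item (C2) and (C3) hold for every $\tau\ge\tau_0$. (C1) holds exactly when $\tau\ge T_K(\cb)$, and for all $\vec x\in\Gy$,
\begin{equation}\label{eq:limit-tail}
T_K(\cb)\le\frac{(1+\gamma)T_K(\vec x)+\eta+\delta}{1-\gamma}.
\end{equation}
\item If $\tau_0\le\epsilon$, then (C4) holds. In fact, whenever $\kappa\le K$ and $\Gy$ meets $\Sigma_{\kappa,R,\epsilon}$, we then have
\begin{equation}\label{eq:eps}
\big((1-\gamma)(K-\kappa)-2-2\gamma\big)\epsilon\le2\delta.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1) Let $E_k=\sum_jF_j((c_j^k)^2+\theta_k^2)$ for $k\ge1$. For every $\vec x\in\Gy$,
\begin{equation}\label{eq:descent}
\begin{aligned}
E_{k+1}-E_k&\le\sum_jw_j^k\big((c_j^{k+1})^2-(c_j^k)^2\big)\\
&\le\sum_jw_j^k\big(x_j^2-(c_j^k)^2\big).
\end{aligned}
\end{equation}
The first step is the tangent bound for the concave $F_j$, together with $\theta_{k+1}\le\theta_k$. The second is the definition of $\vec c^{k+1}$. Taking $\vec x=\vec c^k$ shows that $E_k$ is nonincreasing. Its $j$th term is at least $F_j(\theta^2)$, and $F_j$ tends to infinity. Hence $(E_k)$ converges and $(\vec c^k)$ is bounded.

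Let $\vec p\in\Gy$ be a cluster point of $(\vec c^k)$. Along a subsequence converging to $\vec p$, \eqref{eq:descent} yields $0\le\sum_j\omega_j(p_j^2+\theta^2)(x_j^2-p_j^2)$. Take $\vec x=\vec p+\lambda\vec v$ with $\vec v\in\ker A$. The term linear in $\lambda$ must vanish, so by \eqref{eq:hprime},
\begin{equation}\label{eq:stationary}
\sum_jh_{j,\theta}'(p_j)v_j=0\qquad\text{for all }\vec v\in\ker A.
\end{equation}
If $\vec q$ is also a cluster point, then \eqref{eq:stationary} at both points gives $\sum_j(h_{j,\theta}'(p_j)-h_{j,\theta}'(q_j))(p_j-q_j)=0$. Each $h_{j,\theta}'$ is strictly increasing, so $\vec p=\vec q$. Thus $\vec c^k\to\cb:=\vec p$. For $\vec x\in\Gy$, sum \eqref{eq:key} over $j$ with $t=p_j$ and $x=x_j$. By \eqref{eq:stationary}, the result is $R(\cb)-R(\vec x)\le\eta$.

Part 2) Fix $\vec x\in\Gy$ and $\kappa\le K$, and let $D=R(\cb)-R(\vec x)\le\eta$. The criterion for (C1) is a definition, and \eqref{eq:limit-tail} follows from \eqref{eq:tail}. If $D\le2\tau$, the inequality required by (C2) is immediate, and that of (C3) follows from \eqref{eq:dist} and \eqref{eq:sigma}. If $D>2\tau$, then $\eta>\tau$, so $T_K(\cb)\le\tau$. Lemma~\ref{lem:nsp} at order $K$, applied to the pair $(\cb,\vec x)$, now gives $D\le(1+\gamma)\tau+\delta$ and $(1-\gamma)R(\vec x-\cb)\le2\delta$. Both inequalities follow again.

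Part 3) Every $\vec c^k$ has $K+1$ coordinates with $R_j(c_j^k)\ge\epsilon$. Some set of $K+1$ such indices occurs infinitely often, so the same holds for $\cb$. Hence $T_\kappa(\cb)\ge(K+1-\kappa)\epsilon$. Take $\vec x\in\Gy\cap\Sigma_{\kappa,R,\epsilon}$. By (C2) with $\tau=\epsilon$, we have $D\le2\epsilon+\delta$, and \eqref{eq:tail} gives
\[
(1-\gamma)(K+1-\kappa)\epsilon\le(3+\gamma)\epsilon+2\delta.
\]
This is \eqref{eq:eps}, which implies (C4).
\end{IEEEproof}

\begin{remark}[Original rule]
Here $\theta=\epsilon$, so the hypotheses are those of \cite{ROHM}. The algorithm converges, (C1)--(C3) hold with $\tau=T_K(\cb)$, and (C2)--(C3) also hold with $\tau=R(\epsilon\vec 1)$. In every instance where (C1) is true with $\tau=\epsilon$, we have $\tau_0\le\epsilon$, and the entire original statement follows.
\end{remark}

\begin{remark}[Normalized rule]
Here $\tau_0\le\eta\le\epsilon$ by construction. Therefore, if the $h_{j,\theta}$ are strictly convex, (C2) and (C3) hold with $\tau=\epsilon$, and (C4) holds too.
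\end{remark}

\section{Counterexamples}\label{sec:examples}
The proof in \cite{ROHM} infers (C1) from a bound on the $(K+1)$st largest of the numbers $R_j(\overline c_j)$. However, (C1) requires a bound on the sum of that number and all that follow it. The other three claims are then derived from (C1). We show that this gap cannot be filled.

\subsection{Failure of the original statement}
\begin{proposition}\label{prop:counter}
Let $R=\|\cdot\|_1$ and $(K,\gamma,\delta)=(8,1/5,0)$, and use the original rule. For arbitrarily large $n$, there are $A$ and $\vec y$ satisfying the hypotheses of \cite[Theorem~5.1]{ROHM} for which (C1)--(C4) all fail with $\tau=\epsilon$. Moreover, $\cb\notin\mathcal M(R,\eta/200,\Gy)$.
\end{proposition}

\begin{IEEEproof}
For an integer $q\ge11$, put $n=10+1600q$, $b=4(9+q)$, and
\[
\vec v=\big(b,\underbrace{1,\dots,1}_{9},\underbrace{\tfrac1{40},\dots,\tfrac1{40}}_{1600q}\big),\qquad\vec x^*=(-b,0,\dots,0).
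\]
Choose $A$ of full row rank with kernel $\mathbb R\vec v$, and let $\vec y=A\vec x^*$. The eight largest entries of $\vec v$ sum to $43+4q$, and the others sum to $2+40q\ge5(43+4q)$. So the weak null space property holds. Note also that $\sum_{j>1}v_j^2=b/4$.

We claim that $\epsilon_k\ge1/2$ and $w_j^k\le2w_1^k$ for all $j$ and $k$. This holds for $k=0$, and we assume it for $k$. Minimizing over the line $\Gy$ gives $\vec c^{k+1}=\vec x^*+s\vec v$, where
\[
s=\frac{b^2}{b^2+P},\qquad P=\sum_{j>1}\frac{w_j^k}{w_1^k}v_j^2\le\frac b2.
\]
Thus $|c_1^{k+1}|=b(1-s)\le P/b\le1/2\le s\le1$. It follows that $r_{k+1}=s$ and $1/2\le\epsilon_{k+1}\le1$. Since $\theta_{k+1}\ge1/2\ge|c_1^{k+1}|$, we also have $w_j^{k+1}\le1/\theta_{k+1}\le\sqrt2\,w_1^{k+1}$. This proves the claim.

Hence $1/2\le\epsilon\le1$, and $h_{j,\epsilon}(t)=\sqrt{t^2+\epsilon^2}$ is strictly convex. By Theorem~\ref{thm:main}, the iterates converge, and the limit is $\cb=\vec x^*+s\vec v$ with $|\overline c_1|\le1/2\le s$. We check the four claims in turn.
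\begin{itemize}
\item (C1) fails because $T_8(\cb)\ge s(1+40q)>20q>\epsilon$.
\item (C2) fails because
\[
R(\cb)-R(\vec x^*)\ge\frac{9+40q}{2}-b=16q-\frac{63}{2}>\frac n{200}>2\epsilon.
\]
As $\eta=n\epsilon\le n$, this also proves the last assertion.
\item (C3) with $\vec x=\vec x^*$ and $\kappa=1$ would give $R(\vec x^*-\cb)\le6\epsilon\le6$, whereas $R(\vec x^*-\cb)=s\|\vec v\|_1>20q$.
\item (C4) applies with $\kappa=1<8-13/2$, and would give $\epsilon\le0$.
\end{itemize}
\end{IEEEproof}

\begin{remark}
The choice $m=n-1$ is only for convenience. Let $B$ be any matrix of full row rank with the same null space property, and replace $(A,\vec y)$ by $(\operatorname{diag}(A,B),(\vec y,\vec 0))$. The property is preserved and the new coordinates of the iterates vanish, so (C1)--(C4) fail by the same argument. Such $B$ exist with an arbitrarily small ratio of rows to columns \cite[Section~3]{DDFG}, so we may have $m\ll n$.
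\end{remark}

\subsection{Claims that no smoothing rule restores}
First, (C1) with $\tau=\epsilon$ holds only exceptionally. As in the proof of Part 3, any limit $\cb$ has $K+1$ coordinates with $R_j(\overline c_j)\ge\epsilon$. If $|S|\le K$ and $R(\cb_{S^c})\le\epsilon$, one of these lies outside $S$, and every other coordinate outside $S$ must vanish. Then $\vec y$ lies in the span of $K+1$ columns of $A$. For $m>K+1$, such $\vec y$ form a set of measure zero.

Second, convexity cannot be omitted from the hypotheses of (C4). It is used in the proof of (C4) in \cite{ROHM}, although it is not repeated in that part of the statement. Take $R_j(t)=\sqrt{|t|}$, for which $f_j(w)=3w^{-1/3}$. Let $n=101$, let $\ker A$ be spanned by $\vec v=(-100,1,\dots,1)$, and let $\vec y=A\vec 1$. The $(8,1/5,0)$-weak null space property holds because $17\le93/5$. Since $\vec 1\perp\vec v$, equal weights produce the iterate $\vec 1$, which in turn produces equal weights. Hence $\vec c^k=\vec 1$ for all $k$, and $\epsilon=1$ under any smoothing rule. But $\vec 1-\vec v\in\Gy$ has one nonzero entry, so (C4) would give $\epsilon\le0$.

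\section{Discussion}\label{sec:discussion}
We have derived the convergence of G-IRLS and corrected recovery guarantees from the descent inequality \eqref{eq:descent}, the scalar inequality \eqref{eq:key}, and one null space estimate. The analyses in \cite{DDFG,ABH,ROHM} all pass through square summability of the increments $\vec c^{k+1}-\vec c^k$, which is not needed here. Compared with \cite{ROHM}, we also dispense with the lower bound on the weights, the Lipschitz property of rearrangements, and the existence of best approximations from $\Sigma_{K,R,\epsilon}$. Two questions remain.
\begin{enumerate}
\item By \eqref{eq:slope}, convexity of $h_{j,\theta}$ forces $R_j(x)\ge h_{j,\theta}'(1)|x|$, with a positive constant. This excludes sublinear regularizers such as $|x|/(1+|x|)$, which performs well in the experiments of \cite{ROHM}. What local guarantees hold for them?
\item Does the local linear convergence proved for the $\ell_1$ norm in \cite{DDFG,ABH} extend to G-IRLS with the normalized rule?
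\end{enumerate}

\end{document}
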